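\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\po}{\mathsf{po}}
\newcommand{\rf}{\mathsf{rf}}
\newcommand{\rfe}{\mathsf{rfe}}
\newcommand{\mo}{\mathsf{mo}}
\newcommand{\fr}{\mathsf{fr}}
\newcommand{\hb}{\mathsf{hb}}
\newcommand{\hbs}{\mathsf{hbs}}
\newcommand{\stm}{\mathtt{m}}
\newcommand{\ste}{\mathtt{e}}
\newcommand{\stf}{\mathtt{f}}
\newcommand{\RA}{\mathsf{RA}}
\newcommand{\SRA}{\mathsf{SRA}}
\newcommand{\PSI}{\mathsf{PSI}}
\newcommand{\TSO}{\mathsf{TSO}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\Wr}{\mathsf{W}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\QM}{\mathcal{A}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\src}{\mathrm{src}}
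\newcommand{\stamp}{\mathrm{stamp}}
\newcommand{\Sum}{\mathrm{Sum}}
\newcommand{\To}[1]{\xrightarrow{#1}}
\newcommand{\tuple}[1]{\langle #1\rangle}

\title{On the Decidability of Verification under\\ Cycle-Defined Strengthenings of Release/Acquire}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State reachability for finite-state concurrent programs is decidable under Sequential Consistency (SC), Total Store Order (TSO) and Strong Release/Acquire (SRA).
It is undecidable under Release/Acquire, and Conrado and Pavlogiannis recently showed that this holds even without Read-Modify-Write (RMW) operations.
Each of these results concerns one model, and they do not tell where the boundary between the two outcomes lies.

In this paper, we determine the boundary for an infinite family of models that contains all four.
These \emph{cycle models} strengthen Release/Acquire by forbidding cycles built from three kinds of steps, subject to the condition that shortening a forbidden cycle keeps it forbidden.
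We prove that reachability under a cycle model is decidable exactly when the model is SC, lies between SRA and single-access Parallel Snapshot Isolation (PSI), or lies between TSO and the intersection of TSO with PSI.
Under every other cycle model it is undecidable, already for RMW-free programs.
The undecidability results extend beyond the family.
In particular, Release/Acquire remains undecidable after forbidding any finite set of litmus patterns that SC also forbids.
\end{abstract}

\section{Introduction}\label{sec:intro}

An axiomatic memory model describes an execution as a graph, and rules it out if the graph contains certain cycles~\cite{ShashaSnir88,Alglave14}.
Sequential Consistency ($\SC$) forbids every cycle of program order and communication edges.
Release/Acquire ($\RA$) forbids only those in which at most one edge is not causal.
Total Store Order ($\TSO$) and Strong Release/Acquire ($\SRA$)~\cite{Lahav16} lie in between.
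So does Parallel Snapshot Isolation ($\PSI$)~\cite{Cerone18}, which we consider throughout with one access per transaction.

The choice of cycles determines whether programs can be verified algorithmically.
For finite-state programs, state reachability is PSPACE-complete under $\SC$~\cite{Kozen77}, and it is decidable under $\TSO$~\cite{Atig10} and $\SRA$~\cite{Lahav22}.
Under $\RA$, Abdulla et al.~\cite{Abdulla19} proved it undecidable using Read-Modify-Write (RMW) operations.
Conrado and Pavlogiannis~\cite{CP27} then removed the RMWs, by building a perfect asynchronous channel from plain reads and writes.
They point out that their channel does not work under $\SRA$, and they read the decidability of such nearby models as a sign that undecidability rests on the particulars of $\RA$.

This raises a question about the whole range of models between $\RA$ and $\SC$: \emph{which cycles must a model forbid, and which must it allow, for verification to be decidable?}
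For instance, the textbook behavior that separates $\RA$ from $\SRA$ is the two-thread litmus test 2+2W.
One may hope that forbidding it, or finitely many tests like it, restores decidability.
One may also expect that the models between $\TSO$ and $\SC$ are decidable, since both ends are.
We show that neither is the case.

\paragraph{Our contributions.}
A cycle that violates $\SC$ but not causality splits into \emph{steps} between writes.
A step is a causal path followed by one modification-order edge or one from-read edge.
For from-read edges we also record whether the path synchronizes, which is what $\TSO$ depends on.
This gives three kinds of steps.
A \emph{cycle model} strengthens $\RA$ by forbidding a set of cyclic sequences of steps that is closed under deleting steps (Section~\ref{sec:models}).
All five models above are cycle models.
We view a model as its set of allowed executions, and our main result classifies the family.

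\begin{theorem}\label{thm:main}
State reachability under a cycle model $\MM$ is decidable if and only if
\[
\MM=\SC,\qquad\text{or}\qquad \TSO\cap\PSI\subseteq\MM\subseteq\TSO,\qquad\text{or}\qquad \PSI\subseteq\MM\subseteq\SRA .
\]
Under every other cycle model, it is undecidable already for RMW-free programs.
\end{theorem}

Thus RMWs never affect decidability in this family.
Moreover, decidability is not monotone in the strength of the model: on the way from $\RA$ to $\SC$ it can be gained three times and lost twice.
In the two decidable intervals the problem is not primitive recursive, so $\SC$ is the only cycle model with a primitive recursive reachability problem.

The negative part of Theorem~\ref{thm:main} rests on two results that apply to arbitrary sets of executions, however they are specified.
Let $\SC_k$ consist of the executions in which no violation of $\SC$ can be witnessed by causality together with the communication on $k$ locations.

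\begin{theorem}\label{thm:short}
Let $k\ge1$, and let $\MM$ be any memory model with $\SC_k\subseteq\MM\subseteq\RA$.
State reachability for RMW-free programs under $\MM$ is undecidable.
\end{theorem}

The case $\MM=\RA$ is the undecidability theorem of~\cite{CP27}.
Theorem~\ref{thm:short} further implies that no universal first-order axiom that holds under $\SC$ makes $\RA$ decidable (Corollary~\ref{cor:litmus}).
This covers every finite list of non-$\SC$ litmus patterns.

The second result shows that forbidding a behavior can also cause undecidability.
It concerns read-to-write causality (RWC), a three-thread litmus test that $\TSO$ allows.
Let $\TSO_k$ consist of the $\TSO$ executions in which every violation of $\SC$ uses more than $k$ unsynchronized write-to-read steps.

\begin{theorem}\label{thm:rwc}
Let $k\ge1$, and let $\MM$ be any memory model with $\TSO_k\subseteq\MM\subseteq\RA$ that forbids RWC cycles.
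State reachability for RMW-free programs under $\MM$ is undecidable.
\end{theorem}

The positive part of Theorem~\ref{thm:main} follows from a single small model property.
It covers both intervals, with RMWs, and includes the decidability of $\TSO$ and $\SRA$ as two of its instances.

\section{Preliminaries}\label{sec:prelim}

In this section we define programs, their executions, and cycle models.

\paragraph{General notation.}
For relations $A$ and $B$, we write $A;B$ for their composition, and $A^?$, $A^+$ and $A^{-1}$ for the reflexive closure, the transitive closure and the inverse of $A$.
The identity on a set $X$ is $[X]$, and $\ZZ_n$ is the set of integers modulo $n$.

\subsection{Concurrent Programs}

\paragraph{Programs.}
A \emph{label} describes a read, a write or an RMW, together with its thread, its location, and the values that it reads and writes.
A \emph{program} $\Prog$ has finitely many threads, locations and values.
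Each thread is a finite nondeterministic automaton over its own labels.

\paragraph{Execution graphs.}
An \emph{execution graph} $G=\tuple{E,\po,\rf,\mo}$ has a finite set $E$ of labeled events.
We write $\mathsf{R}$ for its plain reads, $\mathsf{RMW}$ for its RMWs, and $\Wr$ for its \emph{writing} events, i.e., its writes and RMWs.
The program order $\po$ totally orders the events of each thread.
The reads-from relation $\rf$ gives each read and each RMW one \emph{source} in $\Wr$, with matching location and value.
The modification order $\mo$ totally orders the writing events of each location.
We require that \emph{happens-before}, $\hb=(\po\cup\rf)^+$, is irreflexive, and that every RMW reads from its immediate $\mo$-predecessor.
As in~\cite{CP27}, locations have no initial values.

We write $\rfe$ for the $\rf$-edges between different threads.
The \emph{from-read} and \emph{synchronized happens-before} relations are
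\[
\fr=[\mathsf{R}];\rf^{-1};\mo,\qquad\qquad \hbs=\hb^?;(\rfe\cup[\mathsf{RMW}]);\hb^? .
\]
For a set $X$ of locations, $\mo_X$ and $\fr_X$ are the restrictions of $\mo$ and $\fr$ to the events on $X$.

\paragraph{Reachability.}
A graph is a \emph{complete execution} of $\Prog$ if each thread accepts the sequence of its labels in $\po$-order.
A \emph{memory model} $\MM$ is a set of execution graphs.
\emph{State reachability under $\MM$} asks whether a given program has a complete execution in $\MM$.

\subsection{Cycle Models}\label{sec:models}

\paragraph{Steps and cycles.}
We use three relations $\stm\subseteq\ste\subseteq\stf$ between writing events, whose edges we call \emph{steps}:
\[
\stm=[\Wr];\hb^?;\mo,\qquad
\ste=\stm\cup([\Wr];\hbs;\fr),\qquad
\stf=\stm\cup([\Wr];\hb;\fr).
\]
We also use $\stm<\ste<\stf$ as letters.
For a nonempty word $u=a_1\cdots a_n$ over these letters, a \emph{$u$-cycle} is a sequence $w_0\To{a_1}w_1\To{a_2}\cdots\To{a_n}w_n=w_0$ of steps, in which events may repeat.
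The litmus tests 2+2W, IRIW, RWC and store buffering~\cite{Alglave14} correspond to the words $\stm\stm$, $\ste\ste$, $\ste\stf$ and $\stf\stf$.
Accordingly, a model \emph{forbids RWC cycles} if none of its graphs has an $\ste\stf$-cycle.

\paragraph{Cycle models.}
A set $L$ of nonempty words is \emph{closed} if it contains $\stf$ and is closed under rotating a word, lowering a letter, and deleting a letter from a word of length at least two.
The \emph{cycle model} $\MM_L$ of a closed set $L$ consists of the graphs that have no $u$-cycle with $u\in L$.

Closure under rotation and lowering is only a normalization, and $\stf\in L$ states the coherence axioms of $\RA$.
Closure under deletion is a real restriction.
It reflects the expectation that accesses to private locations are harmless, since two such accesses can add an $\stm$-step to a cycle.
Table~\ref{tab:models} lists the standard models.
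For $\TSO$, Lemma~\ref{lem:order} below turns the entry into the familiar formulation by a total store order~\cite{Lahav16}.

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
Model & Forbidden words\\
\midrule
$\RA$ & $\stm$, $\ste$ and $\stf$\\
$\SRA$ & $\ste$, $\stf$, and all words in $\stm^+$\\
$\PSI$ & all words with at most one letter other than $\stm$\\
$\TSO$ & $\stf$, and all words in $\{\stm,\ste\}^+$\\
$\TSO_k$ & all words with at most $k$ occurrences of $\stf$\\
$\SC$ & all words\\
\bottomrule
\end{tabular}
\caption{Some cycle models. Here $k\ge1$.}
\label{tab:models}
\end{table}

Finally, $\SC_k$ is the set of graphs in which $\hb\cup\mo_X\cup\fr_X$ is acyclic for every set $X$ of at most $k$ locations.
The next lemma describes the two intervals of Theorem~\ref{thm:main} in terms of $L$.

\begin{lemma}\label{lem:intervals}
Let $L$ be closed.
\begin{enumerate}
\item[(S)] $\PSI\subseteq\MM_L\subseteq\SRA$ iff $\stm^+\subseteq L$ and $\ste\ste\notin L$.
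\item[(T)] $\TSO\cap\PSI\subseteq\MM_L\subseteq\TSO$ iff $\ste^+\subseteq L$ and $\ste\stf\notin L$.
\end{enumerate}
In case (S), every word of $L$ has at most one letter other than $\stm$.
In case (T), this holds for every word of $L$ that contains $\stf$.
\end{lemma}
\begin{proof}
The last two sentences follow from closure and from $\ste\ste\notin L$ and $\ste\stf\notin L$, respectively.
They yield the implications from right to left.

For the converse, let $n\ge2$ and let $i$ range over $\ZZ_n$.
In the graph $W_n$, thread $i$ writes $x_i$ and then $x_{i+1}$, and its second write is $\mo$-before the first write of thread $i+1$.
This graph has an $\stm^n$-cycle and no shorter cycle, so $\stm^n\notin L$ implies $W_n\in\MM_L\setminus\SRA$.
In the graph $I_n$, writer $i$ writes $0$ and then $1$ to $x_i$, and reader $i$ reads $1$ from $x_i$ and then $0$ from $x_{i+1}$.
This graph has an $\ste^n$-cycle, and each of its cycles has at least $n$ letters other than $\stm$.
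So $\ste^n\notin L$ implies $I_n\in\MM_L\setminus\TSO$.
Moreover, $I_2$ is in $\PSI$ and has an $\ste\ste$-cycle.
Finally, remove reader $0$ from $I_2$ and append its second read to writer $0$.
The result is in $\TSO\cap\PSI$ and has an $\ste\stf$-cycle.
\end{proof}

We often use the following consequences of the absence of $\stf$-cycles.

\begin{lemma}\label{lem:coh}
In an RMW-free graph of $\RA$, the following hold for events on one location.
\begin{enumerate}
\item[(i)] If $w\To{\hb}w'$ for writes $w,w'$, then $w\To{\mo}w'$.
\item[(ii)] If $w\To{\hb}r$ for a write $w$, and $w'\To{\rf}r$, then $w\To{\mo^?}w'$.
\item[(iii)] If reads $r\To{\po}r'$ have sources $w$ and $w'$, then $w\To{\mo^?}w'$.
Moreover, $w\ne w'$ if the two reads have different values or their thread writes the location between them.
\end{enumerate}
\end{lemma}
\begin{proof}
A failure of (i) or (ii) is an $\stf$-cycle at $w$.
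Item (iii) follows from (ii), and from (i) when there is a write in between.
\end{proof}

\section{Undecidability when Only Short Cycles Are Forbidden}\label{sec:short}

In this section we prove Theorem~\ref{thm:short}.
We first fix the undecidable problem and the program skeleton that both of our reductions use.

\paragraph{Queue machines.}
A \emph{queue machine} $\QM$ is a finite nondeterministic automaton whose transitions $(q,c,c',q')$ dequeue a letter $c$ and enqueue a letter $c'$.
Its initial state $q_0$ is not accepting.
For $N\ge1$, an \emph{$N$-run} of length $T$ consists of letters $c_1,\dots,c_{N+T}$, the first $N$ of which are blank, and transitions $(q_{t-1},c_t,c_{N+t},q_t)$ for $1\le t\le T$.
The run is accepting if $q_T$ is.

A queue machine can simulate a Turing machine on $N$ tape cells.
It marks the left end in its first transition, simulates one move per pass over the queue, guesses left moves one cell in advance, and blocks if the tape runs out.
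Hence no algorithm distinguishes the machines that have no accepting $N$-run for any $N$ from those that have one for all sufficiently large $N$.

\paragraph{Stages and columns.}
Our programs have threads $(j,i)$, where $j$ is the \emph{stage} and $i$ is the \emph{column}.
Both indices are cyclic.
Each column is a ring, in which $(j,i)$ receives letters from $(j-1,i)$.
A thread of a stage $j\ne0$ forwards each letter that it receives.
Thread $(0,i)$ first sends a nondeterministic number $N_{0,i}\ge1$ of blanks.
It then answers each received letter with a transition of its own copy of $\QM$, and sends the enqueued letter.
We put $N_{j,i}=0$ for $j\neq0$.

Threads execute in \emph{rounds} $t=1,2,\dots$, and may terminate only at the end of a round.
Thread $(0,i)$ may do so only in an accepting state of $\QM$.
Thus, if for all $s$ the $s$-th letter that $(0,i)$ receives is the $s$-th letter that it sent, a complete execution yields an accepting run of $\QM$.

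\subsection{Proof Overview}

The difficulty is to prevent a receiver from skipping messages.
We start from the device of~\cite{CP27}.
Just before reading a message from a location, the receiver writes to that location.
We call this write a \emph{probe}.
The probe is $\mo$-before the message, so another thread that reads the probe has not yet seen the message.
If the senders run in lockstep, this bounds how far the other thread has advanced in its own column.
We also borrow from~\cite{CP27} the use of modular counters to enforce lockstep.

In~\cite{CP27}, two receivers check each other in this way, and the resulting executions violate $\SC$ on two locations.
We need executions that have no such small violation.
To this end we place the threads on an $n\times n$ torus, where each thread checks only its left neighbor.
The same probes keep each stage in lockstep for its role as a sender.
Every violation of $\SC$ then has to wind around the torus, and so involves at least $n$ locations.

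\subsection{Formal Reduction}

Let $n=k+1$.
The program $\Prog_1$ has a thread $(j,i)$ and a location $x_{j,i}$ for all $j,i\in\ZZ_n$.
Thread $(j,i)$ keeps a bit $b_t$, which is $0$ in the rounds $t\le N_{j,i}$ and $1$ afterwards.
Round $t$ consists of the following events, in this order.
\begin{center}
\begin{tabular}{lll}
\toprule
Event & Condition & Action\\
\midrule
$P_{j,i}(t)$ & & write $\tuple{\mathit{probe},\,t\bmod 2n,\,b_t}$ to $x_{j,i}$\\
$R_{j,i}(t)$ & $b_t=1$ & read $\tuple{\mathit{data},\,\phi,\,c}$ from $x_{j,i}$\\
$Q_{j,i}(t)$ & $t\ge2$ & read $\tuple{\mathit{probe},\,(t-1)\bmod 2n,\,b_{t-1}}$ from $x_{j,i-1}$\\
$S_{j,i}(t)$ & & write $\tuple{\mathit{data},\,\phi',\,c'}$ to $x_{j+1,i}$\\
\bottomrule
\end{tabular}
\end{center}
Here $c$ is the received letter and $c'$ is the sent letter, which is blank while $b_t=0$.
The flag $\phi$ is set only in the first $R$-event of the thread, and $\phi'$ only in its first $S$-event.
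The tags ensure that $R_{j,i}$ reads from some $S_{j-1,i}$ and that $Q_{j,i}$ reads from some $P_{j,i-1}$.
Each thread has finitely many states.

\subsection{Soundness}

\begin{lemma}\label{lem:sound1}
If $\Prog_1$ has a complete execution in $\RA$, then $\QM$ has an accepting run.
\end{lemma}
\begin{proof}
We first show that \emph{$Q_{j,i}(t)$ reads from $P_{j,i-1}(t-1)$}.
Let its source be $P_{j,i-1}(h)$.
Consecutive $Q$-events of a thread read different values, so Lemma~\ref{lem:coh}(iii) gives $h\ge t-1$.
This bound holds for all threads and rounds.
Hence every event $P_{j,l}(s)$ with $s\ge3$ satisfies $P_{j,l-1}(s-2)\To{\hb}P_{j,l}(s)$, through $Q_{j,l}(s-1)$.
If $h\ne t-1$, the counter forces $h\ge t-1+2n$.
Applying the last observation $n-1$ times, we get
\[
P_{j,i}(h-2n+2)\To{\hb}P_{j,i-1}(h)\To{\rf}Q_{j,i}(t)\To{\po}P_{j,i}(h-2n+2),
\]
which contradicts the irreflexivity of $\hb$.

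Next we show that \emph{$R_{j,i}(N_{j,i}+s)$ reads from $S_{j-1,i}(s)$}, by induction on $s$ for all threads at once.
The flags settle $s=1$.
Let $s\ge2$ and $t=N_{j,i}+s$, and let $R_{j,i}(t)$ read from $S_{j-1,i}(g)$.
The write $P_{j,i}(t)$ lies between $R_{j,i}(t-1)$ and $R_{j,i}(t)$, so $g\ge s$ by Lemma~\ref{lem:coh}(iii).

By the first part, thread $(j,i-1)$ executes round $t-1$ and has the same bits $b_1,\dots,b_{t-1}$ as $(j,i)$.
Since $b_{t-1}=1$, we have $N_{j,i-1}=N_{j,i}$.
By induction, $R_{j,i-1}(t-1)$ reads from $w=S_{j-1,i-1}(s-1)$.
Lemma~\ref{lem:coh}(ii) gives $P_{j,i-1}(t-1)\To{\mo}w$, and thus $Q_{j,i}(t)\To{\fr}w$.
If $g>s$, then thread $(j-1,i)$ executes round $s+1$, and
\[
w\To{\po}P_{j-1,i-1}(s)\To{\rf}Q_{j-1,i}(s+1)\To{\po}S_{j-1,i}(g)\To{\rf}R_{j,i}(t)\To{\po}Q_{j,i}(t)\To{\fr}w
\]
is an $\stf$-cycle.
Hence $g=s$.
Every thread $(0,i)$ therefore receives the letters that it sent, in order and without gaps, and performs an accepting run of $\QM$.
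\end{proof}

\subsection{Completeness}

\begin{lemma}\label{lem:compl1}
If $\QM$ has an accepting $N$-run with $N\ge n$, then $\Prog_1$ has a complete execution in $\SC_k$.
\end{lemma}
\begin{proof}
Let the run have length $T$, and put $N_0=N$ and $N_j=0$ for $j\ne0$.
Every column follows the run, and thread $(j,i)$ executes $N_j+T$ rounds.
We let $Q_{j,i+1}(t+1)$ read from $P_{j,i}(t)$, and $R_{j,i}(t)$ from $S_{j-1,i}(t-N_j)$.
The accesses to $x_{j,i}$ thus fall into blocks
\begin{equation}\label{eq:block}
P_{j,i}(t),\quad Q_{j,i+1}(t+1),\quad S_{j-1,i}(t-N_j),\quad R_{j,i}(t)\qquad\qquad(t=1,2,\dots),
\end{equation}
where we omit the events that do not exist.
We let $\mo$ order the writes as they appear in this sequence of blocks.

Let $X$ be a set of at most $k<n$ locations.
Choose $j_0$ and $i_0$ such that every $x_{j,i}\in X$ has $j\ne j_0$ and $i\ne i_0$.
Choose integers $A_j$ and $B_i$ with
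\[
A_j-A_{j-1}\ge3-6N_j\qquad\text{and}\qquad B_{i+1}-B_i\ge-9,
\]
where equality holds for $j\ne j_0$ and for $i\ne i_0$, respectively.
This is possible because each right-hand side has a negative sum over $\ZZ_n$.
Give the events $P$, $R$, $Q$ and $S$ in round $t$ of thread $(j,i)$ the time $A_j+B_i+6t$ plus $0$, $3$, $4$ and $5$, respectively.
Time increases along $\po$.

Put $\theta=A_j+B_i+6t$.
The four events of block~\eqref{eq:block} have times $\theta$, at least $\theta+1$, at most $\theta+2$, and $\theta+3$.
So time increases along $\rf$, and $\hb$ is irreflexive.
If $x_{j,i}\in X$, both bounds are equalities.
The accesses to $x_{j,i}$ then occur in time exactly as listed, with each read directly after its source.
Hence time also increases along $\mo_X$ and $\fr_X$, and $\hb\cup\mo_X\cup\fr_X$ is acyclic.
\end{proof}

Lemmas~\ref{lem:sound1} and~\ref{lem:compl1} prove Theorem~\ref{thm:short}.
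We record a consequence that is not limited to cycle models.

\begin{corollary}\label{cor:litmus}
Let $\varphi$ be a universal first-order sentence about events, over $\po$, $\rf$, $\mo$, $\fr$, $\hb$, the kinds of events and equality of locations.
If every graph of $\SC$ satisfies $\varphi$, then reachability for RMW-free programs under $\{G\in\RA: G\models\varphi\}$ is undecidable.
\end{corollary}
\begin{proof}
Let $\varphi$ have $k\ge1$ quantified variables.
It suffices to show that every RMW-free $G\in\SC_k$ satisfies $\varphi$.
Fix $k$ events of $G$, and let $X$ be the set of their locations.
Move each write outside $X$, together with its readers, to a fresh location of its own.
This preserves $\hb$ and removes all $\mo$- and $\fr$-edges outside $X$, so the new graph is in $\SC$.
The relations among the $k$ events are unchanged, and hence these events do not falsify $\varphi$ in $G$.
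\end{proof}

\section{Undecidability when RWC or IRIW Is Forbidden}\label{sec:rwc}

In this section we prove Theorem~\ref{thm:rwc}.
We then transfer it to the cycle models that forbid $\ste\ste$ but not all of $\ste^+$ (Section~\ref{sec:iriw}).

\subsection{Proof Overview}

The executions of Section~\ref{sec:short} have cycles of $\stm$-steps, so they are not allowed under $\TSO$.
Under $\TSO$, the contents of the queue must sit in store buffers.
A thread with a long buffer cannot shake hands with its neighbors, and we need another way to stop it from skipping.

Suppose that a thread receives a message and then reads one of its \emph{own} old writes, which its left neighbor overwrites.
If RWC cycles are forbidden, then after overwriting, the neighbor must see everything that the thread has received.
We let the neighbor overwrite one round \emph{earlier}.
The position of each thread in round $t$ is then bounded in terms of that of its neighbor in round $t-1$, which rules out skipping.
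No thread reads from a neighbor in this argument, so the whole stage may keep its writes buffered.

The argument requires that the neighbor's write is indeed the later one in $\mo$.
The even stages enforce this directly, by reading before they overwrite.
The odd stages hold the queue and cannot do so.
For them, the order is enforced by the next stage, which reads all their messages in lockstep.

\subsection{Formal Reduction}

Let $n=k+1$, $d=6n$ and $D=d+3$.
The program $\Prog_2$ has threads $(j,i)\in\ZZ_{2n}\times\ZZ_n$.
For each thread there is an array $x_{j,i}$ of $d$ locations and an array $z_{j,i}$ of $2D$ locations.
Array indices are taken modulo the size of the array.
Let
\[
\stamp(s)=\tuple{s\bmod 2d,\ \min(s,D+1)}.
\]
The $s$-th message $S_{j,i}(s)$ of thread $(j,i)$ is a write of $\stamp(s)$ and a letter to $x_{j,i}[s]$.
Thread $(0,i)$ sends its $N_{0,i}$ blanks before its first round.
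Round $t$ consists of the following events, in this order.
\begin{center}
\begin{tabular}{lll}
\toprule
Event & Condition & Action\\
\midrule
$U_{j,i}(t)$ & & write $0$ to $z_{j,i}[t]$\\
$H_{j,i}(t)$ & $t\ge D$ and $j$ even & read $0$ from $z_{j,i+1}[t+1-D]$\\
$P_{j,i}(t)$ & $t\ge D$ & write $1$ to $z_{j,i+1}[t+1-D]$\\
$R^l_{j,i}(t)$ & for $l=0,\dots,n-1$ & read $\stamp(t)$ and any letter from $x_{j-1,l}[t]$\\
$Q_{j,i}(t)$ & $t>D$ & read $0$ from $z_{j,i}[t-D]$\\
$S_{j,i}(N_{j,i}+t)$ & & send the next message\\
\bottomrule
\end{tabular}
\end{center}
The letter received in round $t$ is the one read by $R^i_{j,i}(t)$.
Again, each thread has finitely many states.

\subsection{Soundness}

\begin{lemma}\label{lem:sound2}
If $\Prog_2$ has a complete execution in $\RA$ without an $\ste\stf$-cycle, then $\QM$ has an accepting run.
\end{lemma}
\begin{proof}
Let $R^l_{j,i}(t)$ read from $S_{j-1,l}(g)$.
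Then $g\equiv t\pmod d$, and the stamp gives $g=t$ if $t\le D$.
Successive reads of a thread on one $x$-location expect different stamps, so Lemma~\ref{lem:coh}(iii) gives $g\ge t$ for all $t$.

Let $T$ be the least number of rounds executed by a thread of stage $0$.
Applying $g\ge t$ to the stages $0,2n-1,\dots,2$ in turn, we find that every thread executes at least $T$ rounds.
Call stage $j$ \emph{exact} if $R^l_{j,i}(t)$ reads from $S_{j-1,l}(t)$ for all $i$, $l$ and $t\le T$.
Call it \emph{ordered} if
\[
U_{j,i}(t-D)\To{\mo}P_{j,i-1}(t-1)\qquad\text{for all $i$ and all $D<t\le T$.}
\]

\emph{Every ordered stage is exact.}
We use induction on $t$, where the rounds $t\le D$ are already settled.
For $t>D$, the event $Q_{j,i}(t)$ reads from some $U_{j,i}(s)$ with $s\le t$ and $s\equiv t-D\pmod{2D}$.
Thus $s\le t-D$, and $Q_{j,i}(t)\To{\fr}P_{j,i-1}(t-1)$.
Suppose that $R^l_{j,i}(t)$ reads from $S_{j-1,l}(g)$ with $g>t$.
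Then $g\ge t+d$, so the event $w=S_{j-1,l}(t-1+d)$ exists.
By induction, $R^l_{j,i-1}(t-1)$ reads from $S_{j-1,l}(t-1)$, which $w$ overwrites.
We obtain the $\ste\stf$-cycle
\[
w\To{\po}S_{j-1,l}(g)\To{\rfe}R^l_{j,i}(t)\To{\po}Q_{j,i}(t)\To{\fr}P_{j,i-1}(t-1)\To{\po}R^l_{j,i-1}(t-1)\To{\fr}w .
\]

\emph{Every even stage is ordered.}
Fix a location of $z_{j,i}$.
If $U_{j,i}(t-D)$ is the $q$-th write of $0$ to it, then $H_{j,i-1}(t-1)$ is the $q$-th $H$-event on it.
Successive $H$-events on the location are separated by a $P$-event on it.
By Lemma~\ref{lem:coh}(iii), $H_{j,i-1}(t-1)$ reads from the $q$-th write of $0$ or a later one.
This source is $\mo$-before $P_{j,i-1}(t-1)$ by Lemma~\ref{lem:coh}(i).

\emph{Every odd stage $j$ is ordered.}
Stage $j+1$ is even, and hence exact.
Let $D<t\le T$ and $s=t-D$.
Thread $(j+1,0)$ reads $S_{j,i}(s)$ in round $s$, and $S_{j,i-1}(s+1)$ in round $s+1$.
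The latter message is overwritten by $w=S_{j,i-1}(s+1+d)$, which is sent in round $t-2$.
Since $U_{j,i}(s)\To{\po}S_{j,i}(s)$, we have $U_{j,i}(s)\To{\ste}w$.
If $P_{j,i-1}(t-1)\To{\mo}U_{j,i}(s)$, then also $w\To{\stm}U_{j,i}(s)$.
As $\stm\subseteq\stf$, this would be an $\ste\stf$-cycle.

All stages are therefore exact.
A thread $(0,i)$ that executes exactly $T$ rounds receives the first $T$ letters that it sent, and performs an accepting run of $\QM$.
\end{proof}

\subsection{Completeness}

We certify consistency by assigning times to events, as a machine with store buffers would.

\begin{lemma}\label{lem:timing}
Let $\tuple{E,\po,\rf,\mo}$ be RMW-free, with $\rf\setminus\rfe\subseteq\po$.
Let $\tau\colon E\to\mathbb{R}$ increase along $\rfe$, $\mo$, $\fr$, and all $\po$-edges that do not lead from a write to a read.
Then $\hb$ is irreflexive, and $\tau$ increases along every $\ste$-step.
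It also increases along every $\stf$-step that starts in a thread on whose entire program order $\tau$ increases.
\end{lemma}
\begin{proof}
An $\hb$-path without $\rfe$-edges contracts to a single $\po$-edge.
Any other $\hb$-path contracts to an alternation of $\po$- and $\rfe$-edges.
Each $\po$-edge on it ends in a write or starts in a read, so $\tau$ increases along the path.
Hence $\hb$ is irreflexive, and $\tau$ increases along $\hbs$ and along $\hb$ between writes.
This covers the $\ste$-steps.
Every remaining $\stf$-step has the form $\po;\fr$.
\end{proof}

\begin{lemma}\label{lem:compl2}
If $\QM$ has an accepting $N$-run with $N\ge6n^2$, then $\Prog_2$ has a complete execution in $\TSO_k$.
\end{lemma}
\begin{proof}
Let the run have length $T$, and put $N_0=N$ and $N_j=0$ for $j\ne0$.
Every column follows the run, and every thread executes $T$ rounds.
We let $R^l_{j,i}(t)$ read from $S_{j-1,l}(t)$, and both $H_{j,i-1}(s+D-1)$ and $Q_{j,i}(s+D)$ from $U_{j,i}(s)$.
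On the $x$-locations, $\mo$ follows $\po$.
On the $z$-locations, it is given by
\[
U_{j,i}(s)\To{\mo}P_{j,i-1}(s+D-1)\To{\mo}U_{j,i}(s+2D).
\]

Let $Y$ be any set of at most $k$ threads.
We construct a function $\tau$ as in Lemma~\ref{lem:timing} that increases along the entire program order of each thread in $Y$.
This suffices: given a cycle with at most $k$ letters $\stf$, take for $Y$ the threads in which those steps start, and $\tau$ increases around the cycle.

Since $k<n$, some column $i_0$ and some odd stage $j_0$ contain no thread of $Y$.
Let $\iota(i)\in\{0,\dots,n-1\}$ be the residue of $i-i_0$.
Set $A_{j_0}=0$, and go once around the ring with
\[
B_j=A_{j-1}+3n-N_{j-1}\quad\text{for all $j$},\qquad\qquad A_j=B_j\quad\text{for $j\ne j_0$}.
\]
This ends with $B_{j_0}=6n^2-N\le A_{j_0}$.
Define
\[
\alpha_{j,i}=A_j-2\iota(i),\qquad\qquad\beta_{j,i}=B_j-2\iota(i-1)-2 .
\]
In round $t$ of thread $(j,i)$, a write gets time $\alpha_{j,i}+t+\epsilon$ and a read gets time $\beta_{j,i}+t+\epsilon$.
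Here $\epsilon\in[0,1)$ depends only on the position of the instruction in the round, and increases with it.
The initial blank $S_{0,i}(s)$ is timed as if it were sent in round $s-N$.

\emph{Program order.}
We have $\beta_{j,i}\le\alpha_{j,i}$, with equality if $j\ne j_0$ and $i\ne i_0$.
So $\tau$ increases along $\po$, except possibly from a write to a read in a thread outside $Y$.

\emph{The $x$-locations.}
The difference $\tau(R^l_{j,i}(t))-\tau(S_{j-1,l}(t))$ is within $1$ of $3n-2\iota(i-1)-2+2\iota(l)$, and so lies strictly between $0$ and $d$.
Successive writes to an $x$-location are exactly $d$ apart.
Each read thus falls between its source and the next write.

\emph{The $z$-locations.}
Since $|\alpha_{j,i}-\alpha_{j,i-1}|<2n$, the write $P_{j,i-1}(s+D-1)$ falls between $U_{j,i}(s)$ and $U_{j,i}(s+2D)$.
The read $Q_{j,i}(s+D)$ precedes this write because $\beta_{j,i}\le\alpha_{j,i-1}-2$, and its source is in its own thread.
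The read $H_{j,i-1}(s+D-1)$ precedes this write by program order.
It exists only for even $j$, where $B_j=A_j$ and hence $\beta_{j,i-1}\ge\alpha_{j,i}-2n$.
So it follows its source $U_{j,i}(s)$.

Therefore $\tau$ increases along $\rfe$, $\mo$ and $\fr$, as required.
\end{proof}

Lemmas~\ref{lem:sound2} and~\ref{lem:compl2} prove Theorem~\ref{thm:rwc}.

\subsection{From RWC to IRIW}\label{sec:iriw}

A handshake with a private helper thread turns every $\stf$-step into an $\ste$-step.
For a word $u$, let $\hat u$ result from replacing each $\stf$ by $\ste$.
If $L$ is closed, then so is $L'=\{u:\hat u\in L\}$.

\begin{lemma}\label{lem:helper}
For RMW-free programs, reachability under $\MM_{L'}$ reduces to reachability under $\MM_L$.
\end{lemma}
\begin{proof}
Given $\Prog$, we give each thread $p$ a helper thread and two fresh locations $a_p$ and $a'_p$.
After each of its writes, $p$ writes a bit to $a_p$ and reads the same bit from $a'_p$.
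The helper repeatedly reads a bit from $a_p$ and writes it to $a'_p$, and it may terminate at any time.
In both threads the bit alternates, starting from $0$.
Call the resulting program $\Prog'$.

Let $G'\in\MM_L$ be a complete execution of $\Prog'$, and let $G$ be its restriction to the original events.
By Lemma~\ref{lem:coh}(iii), the $q$-th read of $a_p$ or of $a'_p$ reads from the $q$-th write to that location or a later one.
So the $q$-th write to $a_p$ is $\hbs$-before the $q$-th read of $a'_p$.
It follows that every $\po$-edge of $G$ that starts in a write is an $\hbs$-edge of $G'$.
Every $u$-cycle of $G$ is thus a $\hat u$-cycle of $G'$, and $G\in\MM_{L'}$.

Conversely, let $G\in\MM_{L'}$ be a complete execution of $\Prog$.
Form $G'$ by adding the handshakes, with the $q$-th read of each new location reading from the $q$-th write.
Then $\hb$ remains irreflexive and is unchanged between original events, and every new $\mo$- or $\fr$-edge is an $\hb$-edge.
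Suppose that $G'$ has a $u$-cycle with $u\in L$, and absorb its new $\mo$- and $\fr$-edges into $\hb$.
At least one original edge remains, since $\hb$ is irreflexive.
Label the remaining $\mo$-edges by $\stm$ and the remaining $\fr$-edges by $\stf$.
We obtain a $v$-cycle of $G$ such that $\hat v$ arises from $u$ by deleting and lowering letters.
Then $v\in L'$, a contradiction.
\end{proof}

\section{Decidability in the Two Intervals}\label{sec:dec}

In this section we prove the positive part of Theorem~\ref{thm:main}, and then assemble the classification.
In both intervals, the events of an execution can be arranged in a word such that every forbidden pattern is a \emph{forward} walk from a write to one of its readers.
We prove a small model property for all regular conditions of this form (Sections~\ref{sec:linked} and~\ref{sec:small}), and apply it to cycle models in Section~\ref{sec:encode}.

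\subsection{Linked Words and Their Summaries}\label{sec:linked}

\paragraph{Linked words.}
Fix a finite alphabet that is partitioned into \emph{sources} and \emph{readers}, and a map $\sigma$ from readers to sources.
A \emph{linked word} is a word $a_1\cdots a_n$ together with, for each reader position $r$, a position $\src(r)<r$ that carries the letter $\sigma(a_r)$.
A \emph{walk} is a sequence of consecutive moves.
A move is either a \emph{jump} from a position to any later position, or a \emph{link} from $\src(r)$ to $r$.

A \emph{detector} is a finite nondeterministic automaton that reads walks.
Of each move, it sees the kind and the letters at both ends.
A reader position $r$ is \emph{stale} if the detector accepts some walk from $\src(r)$ to $r$.
A linked word is \emph{valid} if it has no stale reader.
We require two properties.
\begin{enumerate}
\item[(D1)] From its initial state, the detector can read only jumps.
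\item[(D2)] In a valid linked word, readers $r<r'$ with the same letter satisfy $\src(r)\le\src(r')$.
\end{enumerate}

\begin{lemma}\label{lem:linked}
Given a detector that satisfies (D1) and (D2), and a deterministic finite automaton $K$, it is decidable whether $K$ accepts the letters of some valid linked word.
\end{lemma}

We call such a linked word a \emph{witness}.
To shorten a witness, we remove a factor and find new sources for the readers to its right.
We first describe what these readers require.

\paragraph{Requirements across a cut.}
Fix a cut $c\in\{0,\dots,n\}$, with prefix $a_1\cdots a_c$ and suffix $a_{c+1}\cdots a_n$.
A reader $r$ is \emph{pending} if $\src(r)\le c<r$.
For pending readers $r'<r$, we define two sets.
\begin{itemize}
\item $J(r)$ is the set of pairs $(z,a)$ such that the detector accepts, from state $z$, a walk that jumps from the letter $a$ into the suffix and ends in $r$.
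Here $a$ need not occur in the prefix.
\item $Z(r',r)$ is the set of states from which the detector accepts a walk that starts with the link into $r'$ and ends in $r$.
\end{itemize}
Both sets depend only on the letters of the suffix and the links inside it.

Now let $p$ and $p'$ be source positions in the prefix.
We say that $p$ \emph{respects} a set $J$ of pairs if no walk from $p$ inside the prefix, including the empty walk, takes the detector from its initial state to a state $z$ at a letter $a$ with $(z,a)\in J$.
We say that $(p',p)$ \emph{respects} a set $Z$ of states if no nonempty walk from $p$ to $p'$ takes the detector from its initial state into $Z$.
For given $J$ and $Z$, both notions depend only on the prefix.

\begin{lemma}\label{lem:cut}
\begin{enumerate}
\item[(i)] A pending reader $r$ is not stale iff $\src(r)$ respects $J(r)$ and $(\src(r'),\src(r))$ respects $Z(r',r)$ for every pending $r'<r$.
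\item[(ii)] Both notions of respect are preserved when $p$ moves to a later position of the prefix with the same letter, and when $p'$ moves to an earlier position with the same letter.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A walk from $\src(r)$ to $r$ crosses the cut exactly once.
It does so by a jump, or by a link into a pending reader $r'\le r$.
If an accepted walk crosses by a link, then its part in the prefix is nonempty by (D1), and so $r'\ne r$.
Splitting walks at the crossing gives the claim.

(ii) Consider an offending walk for the new positions.
If it is empty, it depends only on the letter of $p$.
Otherwise it starts with a jump, by (D1), and this jump can start at the old, earlier position of $p$ instead.
A nonempty walk into a source also ends with a jump, which can end at the old, later position of $p'$ instead.
The detector sees neither change.
\end{proof}

\paragraph{Summaries.}
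The requirements form a labeled graph of unbounded size on the pending readers.
By Lemma~\ref{lem:cut}(ii), each of them is a lower bound on the source of a reader, and we will see that it suffices to remember the paths of this graph.
A \emph{chain} of $c$ is a sequence $r_0<\dots<r_\ell$ of pending readers.
Its \emph{signature} is the word whose $i$-th letter is
\[
\tuple{a_{r_{i-1}},\ Z(r_{i-1},r_i),\ a_{r_i},\ J(r_i)},
\]
where the first two components are $\bot$ for $i=0$.
Signatures are words over a finite alphabet.
The \emph{summary} $\Sum(c)$ consists of the state of $K$ after the prefix, and the set of signatures of all chains of $c$.
For summaries $S$ and $S'$, we write $S'\sqsubseteq S$ if their states agree and every signature in $S'$ is a subsequence of a signature in $S$.

\subsection{A Small Model Property}\label{sec:small}

\begin{lemma}\label{lem:splice}
If a witness has cuts $c<c'$ with $\Sum(c')\sqsubseteq\Sum(c)$, then there is a shorter witness.
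\end{lemma}
\begin{proof}
Remove the positions $c+1,\dots,c'$.
The automaton $K$ accepts the remaining letters.
We keep the links inside the prefix of $c$ and inside the suffix of $c'$.
Their readers do not become stale, since walks only move forward.
It remains to give each pending reader of $c'$ a source in the prefix of $c$.
We write $J',Z'$ for the requirements at $c'$, and $J,Z$ for those at $c$.

Let $r_0<\dots<r_\ell$ be a chain of $c'$.
Its \emph{greedy positions} $p_0,\dots,p_\ell\le c$ are defined in turn.
We let $p_i$ be the least position with letter $\sigma(a_{r_i})$ that respects $J'(r_i)$ and, if $i>0$, is such that $(p_{i-1},p_i)$ respects $Z'(r_{i-1},r_i)$.

We claim that the greedy positions exist.
The signature of the chain embeds into that of a chain $q_0<q_1<\cdots$ of $c$, through an increasing map $h$ on indices.
We show by induction that $\src(q_{h(i)})$ is a candidate for $p_i$, so that $p_i\le\src(q_{h(i)})$.
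This position has the right letter, and it respects $J(q_{h(i)})=J'(r_i)$ by Lemma~\ref{lem:cut}(i).
Let $i>0$.
The readers $q_{h(i-1)}\le q_{h(i)-1}$ both carry the letter of $r_{i-1}$.
By induction and (D2),
\[
p_{i-1}\le\src(q_{h(i-1)})\le\src(q_{h(i)-1}).
\]
By Lemma~\ref{lem:cut}(i), the pair $(\src(q_{h(i)-1}),\src(q_{h(i)}))$ respects $Z(q_{h(i)-1},q_{h(i)})=Z'(r_{i-1},r_i)$.
By Lemma~\ref{lem:cut}(ii), so does the pair $(p_{i-1},\src(q_{h(i)}))$.
This proves the claim.

For a pending reader $r$ of $c'$, let $\src'(r)$ be the maximum of the last greedy positions of all chains that end in $r$.
It respects $J'(r)$.
Consider a pending reader $r'<r$ of $c'$, take a chain that attains $\src'(r')$, and extend it by $r$.
The last greedy position $p$ of this chain satisfies $p\le\src'(r)$, and $(\src'(r'),p)$ respects $Z'(r',r)$.
By Lemma~\ref{lem:cut}(ii), so does $(\src'(r'),\src'(r))$.
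With the sources $\src'$, the shorter word is valid by Lemma~\ref{lem:cut}(i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linked}]
Higman's lemma~\cite{Higman52} states that finite sequences over a well-quasi-order are well-quasi-ordered by embedding.
We apply it to signatures, and then to finite sets of signatures listed in any order.
It follows that every infinite sequence $S_0,S_1,\dots$ of summaries has indices $i<j$ with $S_i\sqsubseteq S_j$.

Consider the finite sequences that have no such pair and in which the signatures of each $S_i$ have length at most $i$.
They form a finitely branching tree without an infinite branch.
By K\H{o}nig's lemma the tree is finite, so its height can be computed by exploring it.
If a shortest witness has length $n$, then $\Sum(n),\Sum(n-1),\dots,\Sum(0)$ is in the tree, by Lemma~\ref{lem:splice}.
This gives a computable bound on $n$, and we check all linked words up to that length.
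\end{proof}

\subsection{From Execution Graphs to Linked Words}\label{sec:encode}

Let $L$ be a closed set in case (S) or case (T) of Lemma~\ref{lem:intervals}.

\begin{lemma}\label{lem:order}
A graph $G$ is in $\MM_L$ iff its events have a strict total order $<$ that contains $\hb\cup\mo$, such that no plain read is reached from its own source by one of the following relations:
\begin{enumerate}
\item[(i)] $\mo;\stm^j;\hb$, where $j\ge0$ and $\stm^j\stf\in L$;
\item[(ii)] $\mo;\stm^j;\hbs$, where $j\ge0$ and $\stm^j\ste\in L$;
\item[(iii)] in case (T) only, $\mo;{\le};[\Wr];\hbs$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G\in\MM_L$.
An instance of (i) or (ii) is a forbidden cycle.
In case (S), a cycle of $\hb\cup\mo$ would split into $\stm$-steps, so we can take any total order that extends $\hb\cup\mo$.
In case (T), a cycle of $\hb\cup\ste$ would split into $\ste$-steps, and we take a total order that extends $\hb\cup\ste$.
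In an instance $w\To{\mo}w'\le w''\To{\hbs}r$ of (iii), we would have $w''\To{\ste}w'$ and thus $w''<w'$, which is impossible.

Conversely, consider such an order.
It contains $\stm$.
In case (T) it also contains $\ste$, by (iii).
By Lemma~\ref{lem:intervals}, it remains to exclude the cycles for the words $\stm^j\stf$ and $\stm^j\ste$ in $L$.
The last step of such a cycle is not an $\stm$-step, so it ends in an $\fr$-edge.
This gives an instance of (i) or (ii).
\end{proof}

\begin{lemma}\label{lem:dec}
In cases (S) and (T), reachability under $\MM_L$ is decidable, also for programs with RMWs.
\end{lemma}
\begin{proof}
We list the events in the order $<$.
A write becomes a source letter that records its label.
A read becomes a reader letter that records its label and the letter of its source, which must match in location and value.
An RMW becomes a reader letter followed at once by a source letter, both marked as halves of that RMW.
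The automaton $K$ checks this format, and checks that each thread accepts its labels.

In this encoding, $\rf$ consists of the links, $\po$ of the jumps within a thread, and $\mo$ of the jumps between sources on one location.
An $\hb$-path is a walk of links and $\po$-jumps.
It is an $\hbs$-path if it uses a link between different threads or visits a half of an RMW.
For $a\in\{\ste,\stf\}$, the set $\{j:\stm^ja\in L\}$ is an initial segment of the natural numbers, possibly all of them.
So a detector can accept exactly the walks of the forms (i)--(iii) that end in a plain read.
For the reader half of an RMW, we let it accept an $\mo$-jump followed by an arbitrary jump.
This reader is then not stale iff the RMW reads from its immediate $\mo$-predecessor.

By Lemma~\ref{lem:order}, the witnesses are exactly the encodings of complete executions in $\MM_L$ with suitable orders.
All accepted walks start with an $\mo$-jump, which gives (D1).
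For (D2), let $r<r'$ carry the same letter, and suppose that $\src(r')<\src(r)$.
Then $\src(r')\To{\mo}\src(r)\To{\hb}r'$.
So $r'$ is stale, either by (i) with $j=0$ or by the rule for RMWs.
Lemma~\ref{lem:linked} now applies.
\end{proof}

\subsection{The Classification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Reachability is decidable under $\SC$~\cite{Kozen77}, and in the two intervals by Lemmas~\ref{lem:intervals} and~\ref{lem:dec}.
Let $\MM_L$ be any other cycle model.
Since $\MM_L\ne\SC$, we have $\stf^+\not\subseteq L$.
We distinguish three cases.

\emph{The case $\ste\stf\in L$.}
For some $k\ge1$ we have $\stf^{k+1}\notin L$, so each word of $L$ has at most $k$ letters $\stf$.
Hence $\TSO_k\subseteq\MM_L\subseteq\RA$, and Theorem~\ref{thm:rwc} applies.

\emph{The case $\ste\stf\notin L$ and $\ste\ste\in L$.}
As (T) fails, we have $\ste^+\not\subseteq L$.
The set $L'$ of Section~\ref{sec:iriw} then satisfies $\ste\stf\in L'$ and $\stf^+\not\subseteq L'$.
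By the argument of the previous case, reachability for RMW-free programs is undecidable under $\MM_{L'}$.
By Lemma~\ref{lem:helper}, the same holds under $\MM_L$.

\emph{The case $\ste\ste\notin L$.}
As (S) fails, we have $\stm^{k+1}\notin L$ for some $k\ge1$, so each word of $L$ has length at most $k$.
Every step contains one $\mo$- or $\fr$-edge, and the edges of a forbidden cycle thus lie on at most $k$ locations.
Hence $\SC_k\subseteq\MM_L\subseteq\RA$, and Theorem~\ref{thm:short} applies.
\end{proof}

\paragraph{Complexity.}
In both intervals, reachability is not primitive recursive, even for RMW-free programs.
This follows from the known reduction for $\TSO$~\cite{Atig10}, which we check for all models between $\TSO\cap\PSI$ and $\RA$.
It starts from control-state reachability in a finite automaton with one lossy FIFO channel, which is not primitive recursive~\cite{Schnoebelen02}.
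A thread $p$ runs the automaton.
It sends a letter by writing it, and then a separator, to $x$.
It receives a letter by reading it, and then a separator, from $y$.
A thread $q$ copies values from $x$ to $y$, alternating between letters and separators.

Under $\RA$, Lemma~\ref{lem:coh}(iii) shows that $p$ receives a subsequence of its messages.
Each is received after it is sent, since $\hb$ is irreflexive.
Conversely, given a run of the channel system, let $q$ copy exactly the messages that are received.
For each read of $p$ in turn, schedule the outstanding writes of $p$ up to the one being copied, then the two events of $q$ that copy it, and then the read.
Schedule the remaining writes last.
By Lemma~\ref{lem:timing}, there is no cycle of $\ste$-steps.
Since $\mo\subseteq\po$, an $\stm^j\stf$-cycle would give an $\stf$-cycle.
This would be an $\ste$-cycle, because no thread reads a location that it writes.
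So the execution is in $\TSO\cap\PSI$.

\section{Related Work}

The closest work is that of Conrado and Pavlogiannis~\cite{CP27}, which strengthens the undecidability result of~\cite{Abdulla19} to RMW-free programs.
Our first reduction takes its probes and counters from their channel.
It adds the torus, which removes all small violations of $\SC$ and so applies to an interval of models.
Their channel is unavailable under $\SRA$ and stronger models, and our second reduction uses a different mechanism.

On the decidable side, Atig et al.~\cite{Atig10,Atig12} treat $\TSO$ and a hierarchy of weaker models obtained by reordering accesses.
Lahav and Boker~\cite{Lahav22} treat $\SRA$ and Weak Release/Acquire, and Singh and Lahav~\cite{Singh24} treat Localized Release/Acquire.
These proofs construct a lossy operational semantics for the model at hand, as does the load-buffer approach to $\TSO$~\cite{Abdulla18}.
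Our summaries follow the idea behind the thread potentials of~\cite{Lahav22}, namely to record future reads in lists that are compared by embedding.
Shortening a witness between two cuts is used in~\cite{CP27} for bounded context switches.

Uniform results across models are known for related problems.
Conrado and Pavlogiannis~\cite{CP26} decide reachability over executions of bounded treewidth, for models definable in monadic second-order logic.
Conrado et al.~\cite{CSAP26} show that robustness is in PSPACE for every prefix-closed model definable in Kleene Algebra with Tests.
Theorem~\ref{thm:main} shows that unrestricted reachability depends much more delicately on the axioms.

\section{Conclusion}

We have classified the cycle models between Release/Acquire and Sequential Consistency.
Apart from $\SC$, verification is decidable precisely when the model is at least as strong as $\SRA$ and allows IRIW, or is at least as strong as $\TSO$ and allows RWC.
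The classification does not cover models that allow behaviors forbidden by $\RA$, or models that distinguish finer kinds of steps, such as those with access modes or dependencies.
Extending it to these models is a natural next problem.

\end{document}
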